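\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Esp}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\Be}{\mathsf{Be}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bnu}{\bm{\nu}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\dn}{\downarrow}
\newcommand{\cN}{\mathcal{N}}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[theo]{Remark}

\title{\bf Recovering the law of the length variables\\ from a stick-breaking process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

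\begin{abstract}
A stick-breaking process does not record the order in which its weights were broken off. We ask whether it nevertheless determines the law of its length variables. For exchangeable length variables in $(0,1)$ it does: with no moment or regularity conditions, their directing random measure is an explicit function of one realization of the ranked weights, and it can be estimated consistently from the cluster sizes of one sample. Recovery survives multiplicative errors $j^{o(1)}$ in the $j$th largest weight, but not errors $j^{O(1)}$. It follows that exchangeable representations are unique, and that the Dirichlet process is the only homogeneous normalized completely random measure that has one. For stationary Markov length variables the answer is negative. We construct dependent chains, with and without Beta marginals, that generate exactly the Dirichlet process.
\end{abstract}

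\section{Introduction}

Many discrete priors in Bayesian non-parametric statistics are specified through a sequence of length variables, $\V=(\bv_i)_{i\geq1}$, by setting
\begin{equation}\label{eq:sb}
\bmu=\sum_{j\geq1}\bw_j\delta_{\bm{\zeta}_j},\qquad \bw_j=\bv_j\prod_{i<j}(1-\bv_i),
\end{equation}
where the atoms $\bm{\zeta}_j$ are i.i.d.\ from a diffuse base measure $\mu_0$ on a Polish space, independently of $\V$. Independent $\Be(1,\theta)$ length variables give the Dirichlet process \citep{F73,S94}, and identical ones give the Geometric process \citep{FMW10}. \citet{GM23} placed both in the class of exchangeable stick-breaking processes (ESBs), for which $\V$ is i.i.d.\ given a random probability measure $\bnu$. More recently, \citet{GLMP26} studied Markov length variables.

In these models every assumption is made on $\V$, and features of its law, such as the probability that two length variables coincide, are assigned priors and estimated. The data, however, depend on $\V$ only through $\bmu$, which reveals the weights as an unordered collection. Each ordering of the same weights has its own length variables. This leads to our question: \emph{does a stick-breaking process determine the law of its length variables, and can $\bnu$ be read from a single realization of $\bmu$?}

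The closest result we know concerns i.i.d.\ length variables with a fixed law $\nu$. \citet{GP05} and \citet[Corollary 11]{GP04} showed that a regenerative partition structure determines its regenerative ordering. In the case at hand, $m$ observations all coincide with probability $\int v^m\nu(dv)/\{1-\int(1-v)^m\nu(dv)\}$, and these equations can be solved recursively for the moments of $\nu$. This uses the law of $\bmu$ rather than a realization, and as the equations are not linear in $\nu$, it does not extend to a random $\bnu$. From one realization, limit theorems for the number of distinct values identify particular functionals, such as the total mass of a Dirichlet process \citep{KH73} or the mean of $-\log(1-\bv_1)$ \citep{GIM10}. There are also characterizations of the weights that are in size-biased order, for i.i.d.\ \citep{M65}, independent \citep{P96} and Markov length variables \citep{GLMP26}. These fix the order in advance, whereas here it is unknown.

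We answer the question affirmatively for all ESBs with length variables in $(0,1)$, and negatively for stationary Markov length variables. The idea behind the first answer comes from the stochastic geyser problem. \citet{B66} and \citet{ER70} showed that the step law of a random walk with an exponential moment can be recovered from one path observed with errors $o(\log j)$, by looking at rare stretches of the path. Their results do not apply directly. The sequence $-\log\bw_j$ is a random walk perturbed by the terms $-\log\bv_j$, which reach order $\log j$ already for Beta length variables and are unrestricted in general, and it is observed only after sorting. We show that the large deviations of unusually \emph{crowded} stretches are unaffected by both operations.

The paper is organized as follows. Section \ref{sec:pre} fixes notation. Section \ref{sec:main} contains the recovery formula, its sharp tolerance to errors, and its sample version. Section \ref{sec:uniq} derives uniqueness and characterization results, and Section \ref{sec:ssp} specializes to length variables driven by a species sampling process. Section \ref{sec:markov} treats the Markov case. All proofs are in the appendix.

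\section{Preliminaries}\label{sec:pre}

Throughout we assume that $0<\bv_i<1$ almost surely. For an ESB this means that the directing random measure satisfies $\bnu((0,1))=1$ almost surely, which holds whenever $\bv_1$ has a diffuse law. The weights $\W=(\bw_j)_{j\geq1}$ are then positive and sum up to one \citep[Theorem 3.1]{GM23}. Let $\W^\dn=(\bw^\dn_j)_{j\geq1}$ be their decreasing rearrangement. As $\mu_0$ is diffuse, $\W^\dn$ lists the masses of the atoms of $\bmu$, so it is a function of $\bmu$. Conversely, $\mu_0$ and the law of $\W^\dn$ determine the law of $\bmu$. We write $\mathsf{P}_\nu$ for the law of $\W^\dn$ when the length variables are i.i.d.\ from $\nu$.

For a non-increasing sequence of positive numbers, $p=(p_j)_{j\geq1}$, and positive integers $m,n,k$, define
\[
A^{(m)}_{n,k}(p)=\frac1n\sum_{j=1}^n\left(\frac{p_{j+k}}{p_j}\right)^m,\qquad
\Phi_m(p)=\limsup_{n\to\infty}\left\{A^{(m)}_{n,\kappa(n)}(p)\right\}^{1/\kappa(n)},
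\]
where $\kappa(n)=\lceil\sqrt{\log n}\,\rceil$. If $-\log p_j$ were a random walk, this would be the usual block estimator of the Laplace transform of its steps \citep[e.g.][]{D95}. Let $\Psi(p)$ be the probability measure $\nu$ on $[0,1]$ such that $\int(1-v)^m\nu(dv)=\Phi_m(p)$ for every $m\geq1$, if there is one, and set $\Psi(p)=\delta_0$ otherwise. The moment map is a homeomorphism from the compact space of probability measures on $[0,1]$ onto its image, so $\Psi$ is well defined and Borel measurable.

By a homogeneous normalized completely random measure \citep{RLP03} we mean a measure $\sum_j\bw_j\delta_{\bm{\zeta}_j}$ whose weights are the points of a Poisson process on $(0,\infty)$, divided by their sum. The points are required to be infinitely many and summable, and the intensity is otherwise arbitrary.

\section{Recovering the directing random measure}\label{sec:main}

Our main result expresses the moments of $\bnu$ in terms of ratios of ranked weights.

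\begin{theo}\label{theo:main}
Let $\bmu$ be an ESB with length variables driven by $\bnu$. Almost surely, for every $m\geq1$,
\begin{equation}\label{eq:main}
\left\{\frac1n\sum_{j=1}^n\left(\frac{\bw^\dn_{j+k}}{\bw^\dn_j}\right)^m\right\}^{1/k}\longrightarrow\int(1-v)^m\,\bnu(dv)
\end{equation}
along all sequences of pairs $(n,k)$ with $k\to\infty$ and $k/\log n\to0$. In particular, $\bnu=\Psi(\W^\dn)$ almost surely.
\end{theo}

The map $\Psi$ is the same for all ESBs, and no model for $\bnu$ is needed. For the Geometric process, \eqref{eq:main} is an identity for all $n$ and $k$. In general, the average in \eqref{eq:main} is dominated by the exponentially rare places where $k$ weights are crowded together. The proof shows that the likeliest cause of such a crowd is a run of $k$ consecutive breaks, and that weights arriving from elsewhere in the sequence do not change the exponential rate.

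\begin{rem}
Neither endpoint of $(0,1)$ can be allowed in Theorem \ref{theo:main}. Length variables equal to zero leave no trace in $\bmu$. If $\nu$ and $\nu'$ both have an atom at one, then $\mathsf{P}_\nu$ and $\mathsf{P}_{\nu'}$ both charge the sequence $(1,0,0,\ldots)$.
\end{rem}

Because of the $k$th root in \eqref{eq:main}, the weights need only be known roughly. The next result says how roughly.

\begin{theo}\label{theo:stab}
Consider two ESBs defined on one probability space, with directing random measures $\bnu$ and $\bnu'$, and ranked weights $(\bw^\dn_j)$ and $(\bw'^\dn_j)$.
\begin{itemize}
\item[i)] Whatever their joint law, $\bnu=\bnu'$ almost surely on the event $\{\log(\bw^\dn_j/\bw'^\dn_j)=o(\log j)\}$.
\item[ii)] For every $\theta>0$ there is such a pair in which $\bnu=\Be(1,\theta)$, $\bnu'$ is a fixed two-point distribution, and $\log(\bw^\dn_j/\bw'^\dn_j)=O(\log j)$ almost surely.
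\end{itemize}
\end{theo}

In particular, the weights in \eqref{eq:main} can be replaced by empirical frequencies. Let $\bx_1,\bx_2,\ldots$ be i.i.d.\ from $\bmu$, given $\bmu$ and $\bnu$. Let $\bc_1\geq\bc_2\geq\cdots$ be the multiplicities of the distinct values in $\{\bx_1,\ldots,\bx_N\}$, and let $J=|\{j:\bc_j\geq N^{3/4}\}|$.

\begin{theo}\label{theo:sample}
For every ESB and every $m\geq1$, almost surely as $N\to\infty$,
\[
\left\{\frac1{J-\kappa(J)}\sum_{j=1}^{J-\kappa(J)}\left(\frac{\bc_{j+\kappa(J)}}{\bc_j}\right)^m\right\}^{1/\kappa(J)}\longrightarrow\int(1-v)^m\,\bnu(dv).
\]
Consequently, almost surely under the model, the posterior distribution of $\bnu$ given $\bx_1,\ldots,\bx_N$ converges weakly to the point mass at $\bnu$.
\end{theo}

Since $\bnu$ may be deterministic, the estimator is consistent at every distribution on $(0,1)$.

\section{Uniqueness and characterizations}\label{sec:uniq}

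Theorem \ref{theo:main} says that no information about $\bnu$ is lost in passing from $\V$ to $\bmu$. Hence the distance between two ESB priors can be computed one level up in the hierarchy.

\begin{cor}\label{cor:iso}
Let $\mathsf{L}$ and $\mathsf{L}'$ be the laws of two ESBs with a common base measure, and let $\mathsf{Q}$ and $\mathsf{Q}'$ be the laws of their directing random measures. Then
\[
\|\mathsf{L}-\mathsf{L}'\|_{\mathrm{TV}}=\|\mathsf{Q}-\mathsf{Q}'\|_{\mathrm{TV}},\qquad
\mathrm{KL}(\mathsf{L}\,\|\,\mathsf{L}')=\mathrm{KL}(\mathsf{Q}\,\|\,\mathsf{Q}').
\]
In particular, the law of an ESB determines the law of its exchangeable length variables, and $\mathsf{P}_\nu$ and $\mathsf{P}_{\nu'}$ are mutually singular whenever $\nu\neq\nu'$.
\end{cor}

Conditioning on $\bnu$ amounts to conditioning on a function of the ranked weights, so it does not disturb a size-biased order. This extends McCloskey's theorem to the exchangeable case.

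\begin{cor}\label{cor:isbp}
The weights of an ESB are invariant under size-biased permutations if and only if $\bnu=\Be(1,\bm{\theta})$ for some positive random variable $\bm{\theta}$.
\end{cor}

We can also compare ESBs with priors obtained by normalization, for which no order of the weights is given.

\begin{theo}\label{theo:crm}
Suppose that the law of the ranked weights of an ESB is not singular with respect to that of some homogeneous normalized completely random measure. Then $\Prob[\bnu=\Be(1,\theta)]>0$ for some $\theta>0$. If the two laws are equal, the ESB is a Dirichlet process.
\end{theo}

Thus, apart from the Dirichlet process, no homogeneous normalized completely random measure can have its weights listed, even in a randomized order, so that the length variables become exchangeable.

\section{Length variables driven by a species sampling process}\label{sec:ssp}

The main examples of \citet{GM23} take $\bnu$ to be a proper species sampling process, that is, $\bnu=\sum_i\mathbf{q}_i\delta_{\mathbf{a}_i}$ with $(\mathbf{a}_i)$ i.i.d.\ from a diffuse law, independently of $(\mathbf{q}_i)$. Here more than $\bnu$ can be recovered.

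\begin{cor}\label{cor:order}
If $\bnu$ is a proper species sampling process, the whole sequence $\V$ is almost surely a measurable function of $\W^\dn$.
\end{cor}

This covers the Dirichlet driven stick-breaking process, for which $\bnu$ is a Dirichlet process with total mass $\beta$ and base measure $\Be(1,\theta)$. For every finite $\beta$, the measure $\bmu$ determines the order of its own breaks. In the limit $\beta\to\infty$ one obtains a Dirichlet process, whose order given $\W^\dn$ is a size-biased permutation, and so is genuinely random.

In the Dirichlet driven model $\bnu$ is itself an ESB, with directing measure $\Be(1,\beta)$. Applying Theorem \ref{theo:main} twice, the tie probability of the length variables is
\[
\rho_\nu=\frac1{1+\beta}=1-\Phi_1\bigl(\text{ranked masses of the atoms of }\Psi(\W^\dn)\bigr)\quad\text{almost surely.}
\]
Therefore, if $\rho_\nu$ is assigned a prior, as in \citet[Section 6.2]{GM23}, its posterior given $\bx_1,\ldots,\bx_N$ is consistent almost surely under the model.

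\section{Markov length variables}\label{sec:markov}

One might expect uniqueness to be a consequence of stationarity alone. The length variables of the ranked Dirichlet weights do form a Markov chain \citep[see][]{PY97}, but that chain is not stationary. Our last result shows that uniqueness also fails within the stationary Markov class of \citet{GLMP26}.

\begin{theo}\label{theo:markov}
Let $\nu$ have a continuous and strictly positive density on $(0,1)$. There are stationary Markov chains $\V$ of each of the following two kinds whose ranked weights have law exactly $\mathsf{P}_\nu$.
\begin{itemize}
\item[i)] The marginal law is $\nu$, but $\bv_1$ and $\bv_2$ are not independent.
\item[ii)] The marginal law is different from $\nu$.
\end{itemize}
In both cases the transition density with respect to $\nu$ is continuous and bounded away from zero and infinity.
\end{theo}

For $\nu=\Be(1,\theta)$, both chains generate the Dirichlet process. So no amount of data can determine whether stationary Markov length variables are independent, or what their marginal law is. This is compatible with Theorem 2.6 of \citet{GLMP26}, which assumes that the weights are in size-biased order. The construction perturbs the law of two consecutive length variables by a signed measure that changes sign when the two corresponding weights are swapped. In (i), both marginals are preserved by means of the period-five recurrence of \citet{L42}.

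\section{Final comments}

The estimator in Theorem \ref{theo:sample} uses only the large clusters, typically of order $\log N$ in number, and we make no claim about its efficiency. Optimal rates remain to be found. We also do not know whether the \emph{law} of an ESB determines that of $\bnu$ when an atom at one is allowed, or whether uniqueness holds among reversible Markov chains.

\appendix

\section{Counting weights in a window}\label{sec:count}

In this appendix $\nu$ is a fixed probability measure on $(0,1)$, and $(\bv_i)_{i\in\Z}$ are i.i.d.\ from $\nu$. Define
\[
\xi_i=-\log(1-\bv_i),\quad \eta_i=-\log\bv_i,\quad S_0=0,\quad S_i-S_{i-1}=\xi_i,\quad T_i=S_{i-1}+\eta_i,
\]
for $i\in\Z$, so that $\bw_i=e^{-T_i}$ for $i\geq1$. The function $\varphi(s)=\Esp[e^{-s\xi_1}]=\int(1-v)^s\nu(dv)$ is continuous and decreases strictly from one to zero. The sequence $(T_i)$ is a perturbed random walk. This view of the weights is standard \citep{GIM10}, and exponential moments of the number of visits to a half-line were studied by \citet{AIM15}. We need a bound that is uniform over bounded windows and has the exact exponent.

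Below, $I$ is a compact interval of length $|I|$, and $M(I)=|\{i\geq0:S_i\in I\}|$. The letter $K$ denotes finite constants, which may change from line to line but do not depend on the interval.

\begin{lem}\label{lem:ren}
Let $s>0$.
\begin{itemize}
\item[a)] If $z\geq1$ and $z\varphi(s)<1$, then $\Esp[z^{M(I)}]\leq Ke^{s|I|}$.
\item[b)] For each $y>1$ there is $\varepsilon_0>0$ such that, for every Borel set $B$ with $\nu(B)\leq\varepsilon_0$ and every Borel $f:(0,1)\to\R$, the count $\cN=|\{i\geq1:\bv_i\in B,\ S_{i-1}+f(\bv_i)\in I\}|$ satisfies $\Esp[y^{\cN}]\leq Ke^{s|I|}$.
\end{itemize}
\end{lem}

\begin{proof}
(a) By the strong Markov property at the first visit to $I$, for $r\geq0$,
\[
\Prob[M(I)\geq r+1]\leq\Prob[S_r\leq|I|]\leq e^{s|I|}\varphi(s)^r.
\]
Multiply by $z^{r+1}$ and sum over $r$.

(b) Set $b=y^2-1$ and choose $\varepsilon_0>0$ with $e^{b\varepsilon_0}\varphi(s)<1$. We may assume $\varepsilon=\nu(B)>0$. Let $\chi_i$ be the indicator that $i$ is counted in $\cN$, and put $a_i=\Esp[\chi_i\mid\bv_1,\ldots,\bv_{i-1}]$. Then
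\[
H:=\sum_{i\geq1}a_i=\int_BM(I-f(v))\,\nu(dv).
\]
Since $\Esp[y^{2\chi_i}\mid\bv_1,\ldots,\bv_{i-1}]=1+ba_i\leq e^{ba_i}$, we have $\Esp[\prod_{i\leq n}y^{2\chi_i}e^{-ba_i}]\leq1$ for every $n$. The Cauchy--Schwarz inequality and monotone convergence give $\Esp[y^\cN]^2\leq\Esp[e^{bH}]$. By Jensen's inequality and (a),
\[
\Esp[e^{bH}]\leq\frac1\varepsilon\int_B\Esp\left[e^{b\varepsilon_0M(I-f(v))}\right]\nu(dv)\leq Ke^{s|I|}.
\]
As $\Esp[y^\cN]\geq1$, the claim follows.
\end{proof}

\begin{lem}\label{lem:win}
Let $z>1$ and $s>0$ satisfy $z\varphi(s)<1$.
\begin{itemize}
\item[a)] The count $\cN_+(I)=|\{i\geq1:T_i\in I\}|$ satisfies $\Esp[z^{\cN_+(I)}]\leq Ke^{s|I|}$.
\item[b)] The count $\cN_0(d)=|\{i\in\Z:T_0\leq T_i\leq T_0+d\}|$ satisfies $\Esp[z^{\cN_0(d)}]\leq Ke^{sd}$, for all $d\geq0$.
\end{itemize}
\end{lem}

\begin{proof}
Choose $p>1$ with $z^p\varphi(s)<1$, and define $q$ by $1/p+2/q=1$. Take $C$ so large that $B=(0,e^{-C})$ is admissible in Lemma \ref{lem:ren} (b) with $y=z^q$. Note that $\bv_i\in B$ means $\eta_i>C$.

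(a) Write $I=[a,a+d]$. The indices with $\eta_i\leq C$ contribute at most $M([a-C,a+d])$. The remaining ones are covered by Lemma \ref{lem:ren} (b), with $f(v)=-\log v$. Since $1/p+1/q<1$, H\"older's inequality gives the claim.

(b) The variable $T_0=\eta_0-\xi_0$ is independent of $(\bv_i)_{i\geq1}$. Hence, by (a) applied to $z^p$, the number $\cN_1$ of positive indices counted in $\cN_0(d)$ satisfies $\Esp[z^{p\cN_1}]\leq Ke^{sd}$.

For the negative indices, let $S'_l=\xi_{-1}+\cdots+\xi_{-l}$, which is a copy of $(S_l)_{l\geq0}$ independent of $\bv_0$. For $l\geq1$ we have $T_{-l}-T_0=\eta_{-l}-S'_l-\eta_0$. Let $\cN_2$ and $\cN_3$ be the numbers of counted indices $-l$ with $\eta_{-l}\leq C$ and with $\eta_{-l}>C$, respectively. An index counted in $\cN_2$ has $S'_l\leq C$. As $\varphi$ tends to zero at infinity, Lemma \ref{lem:ren} (a) gives $\Esp[z^{q\cN_2}]\leq K$, uniformly in $d$. An index counted in $\cN_3$ satisfies
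\[
S'_{l-1}+f(\bv_{-l})\in[-\eta_0-d,-\eta_0],\qquad f(v)=\log\frac v{1-v}.
\]
Conditioning on $\bv_0$ and using Lemma \ref{lem:ren} (b), we get $\Esp[z^{q\cN_3}]\leq Ke^{sd}$. Finally, $\cN_0(d)=1+\cN_1+\cN_2+\cN_3$, and we apply H\"older's inequality with exponents $p,q,q$.
\end{proof}

\section{Proofs of the results in Sections \ref{sec:main} to \ref{sec:ssp}}

\subsection{Proof of Theorem \ref{theo:main}}

\begin{proof}
Write $A_{n,k}=A^{(m)}_{n,k}(\W^\dn)$. It suffices to show that, for each $m\geq1$ and rational $\varepsilon>0$, almost surely there is an integer $L$ such that
\begin{equation}\label{eq:unif}
\left|\frac1k\log A_{n,k}-\log\int(1-v)^m\bnu(dv)\right|\leq\varepsilon\quad\text{whenever }L\leq k\leq\frac{\log n}L.
\end{equation}
This event is measurable. Conditioning on $\bnu$, we may therefore work in the setting of Appendix \ref{sec:count}. Let $\iota$ be a permutation of the positive integers such that $\bw^\dn_j=\bw_{\iota(j)}$. We use two elementary facts. First, $T_l>S_n$ for all $l>n$. Second, $S_{3n}-S_{2n}$ and $S_n-S_{\lfloor n/2\rfloor}$ tend to infinity almost surely, by the law of large numbers for $\xi_i\wedge1$.

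\medskip\noindent\emph{Upper bound.} For $i\in\Z$ set
\[
D_{i,k}=\inf\bigl\{d\geq0:|\{l\in\Z:T_i\leq T_l\leq T_i+d\}|\geq k+1\bigr\},\qquad Z_{i,k}=e^{-mD_{i,k}}.
\]
For each $k$, the sequence $(Z_{i,k})_{i\in\Z}$ is stationary. Fix $1<z<1/\varphi(m)$, and choose $0<s<m$ with $z\varphi(s)<1$. By Lemma \ref{lem:win} (b) and Markov's inequality,
\[
\Esp[Z_{0,k}]\leq\int_0^\infty me^{-mt}\,\Prob[\cN_0(t)\geq k+1]\,dt\leq Kz^{-k},
\]
with $K$ independent of $k$. The maximal ergodic inequality yields
\[
\Prob\left[\sup_{n\geq1}\frac1n\sum_{i=1}^nZ_{i,k}>k^2z^{-k}\right]\leq\frac K{k^2}.
\]
By the Borel--Cantelli lemma, almost surely $\sum_{i\leq n}Z_{i,k}\leq nk^2z^{-k}$ for all large $k$ and all $n$.

The interval $[T_{\iota(j)},T_{\iota(j+k)}]$ contains $T_l$ for at least $k+1$ indices $l$, so $(\bw^\dn_{j+k}/\bw^\dn_j)^m\leq Z_{\iota(j),k}$. Take $C$ with $\Prob[\eta_1\leq C]>1/2$. Almost surely, for all large $n$, at least $n$ indices $i\in\{1,\ldots,2n\}$ have $\eta_i\leq C$. These satisfy $T_i\leq S_{2n}+C<S_{3n}<T_l$ for every $l>3n$. Hence $\iota(j)\leq3n$ for all $j\leq n$. We conclude that, almost surely, for all large $n$ and $k$,
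\begin{equation}\label{eq:up}
A_{n,k}\leq\frac1n\sum_{i=1}^{3n}Z_{i,k}\leq3k^2z^{-k}.
\end{equation}

\medskip\noindent\emph{Lower bound.} Now take any $C$ for which $\varphi_C=\Esp[e^{-m\xi_1}\Ind_{\{\eta_1\leq C\}}]$ is positive. Consider $b=\lfloor n/(2k+2)\rfloor$ disjoint blocks, $B_1,\ldots,B_b$, of $k+1$ consecutive integers in $[1,n/2]$. The variables
\[
U_t=\prod_{l\in B_t}e^{-m\xi_l}\Ind_{\{\eta_l\leq C\}},\qquad 1\leq t\leq b,
\]
are i.i.d., take values in $[0,1]$, and have mean $\varphi_C^{k+1}$. By Chernoff's bound,
\[
\Prob\left[\sum_{t=1}^bU_t\leq\tfrac12b\varphi_C^{k+1}\right]\leq\exp\left(-\tfrac18b\varphi_C^{k+1}\right).
\]
Let $\gamma=1/\{2\log(1/\varphi_C)\}$. If $n$ is large and $k+1\leq\gamma\log n$, then $b\geq n/(4k+4)$ and $b\varphi_C^{k+1}\geq n^{1/3}$. The probabilities above are thus summable over such pairs $(n,k)$. Almost surely, for all large $n$ and all such $k$,
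\[
\sum_{t=1}^bU_t\geq\frac{n\varphi_C^{k+1}}{8(k+1)}.
\]

Suppose that $U_t>0$, where $B_t=\{i+1,\ldots,i+k+1\}$. Then $T_l\in[S_i,S_{i+k+1}+C]$ for all $l\in B_t$. Let $j_t$ be the smallest of the ranks $\iota^{-1}(l)$, $l\in B_t$. The largest of these ranks is at least $j_t+k$, so
\[
\left(\bw^\dn_{j_t+k}/\bw^\dn_{j_t}\right)^m\geq e^{-m(S_{i+k+1}-S_i+C)}=e^{-mC}U_t.
\]
Different blocks give different ranks $j_t$. Moreover, $j_t\leq n$ as soon as $S_n>S_{\lfloor n/2\rfloor}+C$, because then every index $l>n$ is ranked after $\iota(j_t)$. Hence, almost surely, for all large $n$ and all $k+1\leq\gamma\log n$,
\begin{equation}\label{eq:low}
A_{n,k}\geq\frac{e^{-mC}\varphi_C^{k+1}}{8(k+1)}.
\end{equation}

We may take $1/z$ in \eqref{eq:up} and $\varphi_C$ in \eqref{eq:low} arbitrarily close to $\varphi(m)$. This proves \eqref{eq:unif}.
\end{proof}

\subsection{Proof of Theorem \ref{theo:stab}}

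\begin{proof}
(i) On the given event, $e_n=\max_{j\leq2n}|\log(\bw^\dn_j/\bw'^\dn_j)|$ is $o(\log n)$. Put $k_n=\lceil\sqrt{(1+e_n)\log n}\,\rceil$, so that $k_n\to\infty$, $k_n=o(\log n)$ and $e_n=o(k_n)$. For large $n$, the averages $A^{(m)}_{n,k_n}$ of the two sequences differ by a factor of at most $e^{2me_n}$. Theorem \ref{theo:main} holds simultaneously along all admissible sequences, so it applies to the random sequence $(k_n)$. Thus $\bnu$ and $\bnu'$ have the same moments.

(ii) We use the following theorem of \citet{KMT76}. A random walk $(S_j)$ whose steps have mean $a$, variance $\sigma^2$, and a finite moment generating function near zero, can be coupled with a Brownian motion $\mathbf{B}$ so that $S_j-ja-\sigma\mathbf{B}(j)=O(\log j)$ almost surely.

Under $\Be(1,\theta)$, $\xi_1$ is exponential with mean $1/\theta$ and variance $1/\theta^2$. Let $\bnu'$ be the law under which $\xi_1$ equals $1/(2\theta)$ with probability $4/5$, and $3/\theta$ with probability $1/5$. This has the same mean and variance. Couple both walks with one Brownian motion, making them conditionally independent given it. Then $S_j-S'_j=O(\log j)$ almost surely.

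For either process, $T_l>S_{j-1}$ when $l\geq j$, and $T_l\leq S_{j-1}+\eta_l$ when $1\leq l\leq j$. Hence
\[
S_{j-1}\leq-\log\bw^\dn_j\leq S_{j-1}+\max_{1\leq l\leq j}\eta_l.
\]
In both cases $\Esp[e^{\eta_1/2}]<\infty$, so the maximum is $O(\log j)$ almost surely, by the Borel--Cantelli lemma.
\end{proof}

\subsection{Proof of Theorem \ref{theo:sample}}

\begin{proof}
Given $\bmu$ and $\W$, the labels of the atoms drawn by $\bx_1,\bx_2,\ldots$ are i.i.d.\ from $\sum_j\bw_j\delta_j$. Let $F$ be their distribution function and $F_N$ its empirical version. The Dvoretzky--Kiefer--Wolfowitz inequality \citep{Ma90} states that $\Prob[\sup|F_N-F|>t]\leq2e^{-2Nt^2}$. Take $t=N^{-1/3}$. Almost surely, for all large $N$ and all $j$, the multiplicity of $\bm{\zeta}_j$ is within $2N^{2/3}$ of $N\bw_j$.

Ranking does not increase the supremum distance between non-negative null sequences. So $|\bc_j-N\bw^\dn_j|\leq2N^{2/3}$ for all $j$, where $(\bc_j)$ is padded with zeros. It follows that $J\to\infty$, and that $\bc_j/(N\bw^\dn_j)\in[1/2,2]$ for all $j\leq J$ once $N$ is large. The average in the statement is then within a factor $4^m$ of $A^{(m)}_{J-\kappa(J),\kappa(J)}(\W^\dn)$, and Theorem \ref{theo:main} gives its limit.

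In particular, $\bnu$ is almost surely a measurable function of $(\bx_i)_{i\geq1}$. By martingale convergence, $\Esp[f(\bnu)\mid\bx_1,\ldots,\bx_N]\to f(\bnu)$ almost surely, for all $f$ in a countable dense set of continuous functions on the compact space of probability measures on $[0,1]$.
\end{proof}

\subsection{Proof of Corollaries \ref{cor:iso}, \ref{cor:isbp} and \ref{cor:order}}

\begin{proof}[Proof of Corollary \ref{cor:iso}]
The conditional law of $\bmu$ given $\bnu$ is a Markov kernel that sends $\mathsf{Q}$ to $\mathsf{L}$ and $\mathsf{Q}'$ to $\mathsf{L}'$. By Theorem \ref{theo:main}, the map $\bmu\mapsto\Psi(\W^\dn)$ sends them back. Neither divergence increases under a Markov kernel.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:isbp}]
McCloskey's theorem \citep{M65,P96} states that weights with i.i.d.\ length variables in $(0,1)$ are invariant under size-biased permutations if and only if their common law is $\Be(1,\theta)$ for some $\theta>0$. Invariance is preserved by mixing, which gives sufficiency.

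Conversely, let $\tilde\W$ be a size-biased permutation of $\W$, and suppose that it has the law of $\W$. Both sequences have the same ranking, so $\bnu=\Psi(\W^\dn)=\Psi(\tilde\W^\dn)$ almost surely. Hence $(\bnu,\tilde\W)$ has the law of $(\bnu,\W)$. The weights are then invariant conditionally on $\bnu$, and McCloskey's theorem applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:order}]
The $\mathbf{a}_i$ are i.i.d.\ from a diffuse law, so almost surely they are algebraically independent over the rationals. Consider the numbers $\mathbf{a}_l\prod_i(1-\mathbf{a}_i)^{m_i}$, where only atoms charged by $\bnu$ are used, and the $m_i$ are non-negative integers with finite sum. They are values of distinct polynomials with integer coefficients, so they are pairwise distinct. Let $\mathcal{E}_j(\bnu)$ be the set of those with $\sum_im_i=j-1$. These countable sets are disjoint, can be enumerated measurably from $\bnu$, and satisfy $\bw_j\in\mathcal{E}_j(\bnu)$ by \eqref{eq:sb}. Hence $\bw_j$ is the only term of $\W^\dn$ that lies in $\mathcal{E}_j(\Psi(\W^\dn))$. Finally, $\bv_j=\bw_j/(1-\sum_{i<j}\bw_i)$.
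\end{proof}

\subsection{Proof of Theorem \ref{theo:crm}}

\begin{proof}
Let $X_1\leq X_2\leq\cdots$ be the negative logarithms of the Poisson points. They form a Poisson process on $\R$, with counting measure $\cN_X$ and mean measure $\Lambda$, where $\Lambda((-\infty,a])<\infty$ for every $a$. Put $Y=\sum_je^{-X_j}$ and $\mathbf{p}_j=e^{-X_j}/Y$, and let $\mathsf{P}$ be the law of $\mathbf{p}=(\mathbf{p}_j)_{j\geq1}$.

\medskip\noindent\emph{Reduction to a fixed $\nu$.} Rescaling a sequence does not change $A^{(m)}_{n,k}$, and deleting its first $r$ terms changes it by at most $r/n$. Since $(r/n)^{1/\kappa(n)}\to0$, neither operation changes $\Phi_m$. So for every $a$, $\Phi_m(\mathbf{p})$ is a function of the points in $(a,\infty)$. By Kolmogorov's zero-one law, $\Psi(\mathbf{p})$ is almost surely equal to a constant, $\nu$.

By Theorem \ref{theo:main}, the law of $\W^\dn$ is the sum of $\Prob[\bnu=\nu]\,\mathsf{P}_\nu$ and a measure carried by $\{\Psi\neq\nu\}$. The hypothesis therefore forces $\Prob[\bnu=\nu]>0$, and $\mathsf{P}$ is not singular with respect to $\mathsf{P}_\nu$. If the two laws in the statement are equal, then $\bnu=\nu$ almost surely. It remains to show that $\nu=\Be(1,\theta)$ for some $\theta>0$. Let $\varphi$ be associated with $\nu$ as in Appendix \ref{sec:count}, and define
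\[
\ell(d)=\limsup_{a\to\infty}\Lambda([a,a+d]),\qquad\theta=\limsup_{d\to\infty}\ell(d)/d.
\]
By the Lebesgue decomposition, there is a set of sequences $\mathcal{H}$ with $\mathsf{P}(\mathcal{H})>0$ and $\mathsf{P}(\mathcal{H}\cap\cdot)\leq K\mathsf{P}_\nu$. Choose $b$ so that the event $E=\{\mathbf{p}\in\mathcal{H},\ |\log Y|\leq b\}$ has positive probability.

\medskip\noindent\emph{Lower bound on $\varphi$.} Fix $s>0$ and $1<y<z<1/\varphi(s)$. On $E$ we have $|-\log\mathbf{p}_j-X_j|\leq b$ for all $j$. Writing $F_a=\{\cN_X([a,a+d])\geq r\}$, Lemma \ref{lem:win} (a) gives
\[
\Prob[E\cap F_a]\leq K\,\Prob\bigl[\cN_+([a-b,a+d+b])\geq r\bigr]\leq Kz^{-r}e^{sd},
\]
with $K$ independent of $a$, $d$ and $r$. The event $E$ can be approximated in probability by events that depend only on the points in a half-line $(-\infty,a_0]$. Hence $\Prob[E\cap F_a]-\Prob[E]\Prob[F_a]\to0$ as $a\to\infty$, and so $\limsup_a\Prob[F_a]\leq Kz^{-r}e^{sd}$.

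Taking $r$ large shows that $\ell(d)<\infty$. Then a Poisson variable with mean $\ell(d)$ is at least $r$ with probability at most $Kz^{-r}e^{sd}$. Multiplying by $y^r$ and summing, we get $e^{(y-1)\ell(d)}\leq Ke^{sd}$. Thus $\theta\leq s/(y-1)<\infty$. Letting $y\uparrow1/\varphi(s)$ yields $\varphi(s)\geq\theta/(\theta+s)$.

\medskip\noindent\emph{Upper bound on $\varphi$.} Fix $\theta'>\theta$, and take $d$ with $\ell(d)<\theta'd$. Covering by intervals of length $d$, we find that $\Lambda(I)\leq\theta'|I|+K$ for all compact intervals $I$. We may write $X_j=\inf\{x:\Lambda((-\infty,x])\geq\Gamma_j\}$, where $(\Gamma_j)$ are the arrival times of a unit rate Poisson process. Then
\[
\Gamma_{j+k}-\Gamma_j\leq\Lambda([X_j,X_{j+k}])\leq\theta'(X_{j+k}-X_j)+K,
\]
and therefore
\[
\Esp\left[A^{(m)}_{n,k}(\mathbf{p})\right]\leq e^{mK/\theta'}\left(\frac{\theta'}{\theta'+m}\right)^k.
\]
By Markov's inequality, the probability that $A^{(m)}_{n,\kappa(n)}(\mathbf{p})^{1/\kappa(n)}$ exceeds any given number larger than $\theta'/(\theta'+m)$ tends to zero. By Theorem \ref{theo:main}, this variable converges to $\varphi(m)$ almost surely on $\{\mathbf{p}\in\mathcal{H}\}$. Hence $\varphi(m)\leq\theta'/(\theta'+m)$.

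Letting $\theta'\downarrow\theta$, we obtain $\varphi(m)=\theta/(\theta+m)$ for all $m\geq1$. As $\varphi$ is positive, $\theta>0$, and $\nu=\Be(1,\theta)$.
\end{proof}

\section{Proof of Theorem \ref{theo:markov}}

For two consecutive length variables, $(u,v)\in(0,1)^2$, we use the coordinates
\[
x=\frac u{(1-u)(1-v)},\qquad y=\frac v{1-v}.
\]
These are the two corresponding weights, divided by the length of stick left after both breaks. The change of variables is a diffeomorphism onto $(0,\infty)^2$, and
\begin{equation}\label{eq:odds}
\frac u{1-u}=\frac x{1+y},\qquad\frac v{1-v}=y,\qquad(1-u)(1-v)=\frac1{1+x+y}.
\end{equation}
Let $\sigma(x,y)=(y,x)$. When applied to $(\bv_j,\bv_{j+1})$, the map $\sigma$ swaps $\bw_j$ and $\bw_{j+1}$ and leaves all other weights unchanged. We write $f_*G$ for the image of a signed measure $G$ under a map $f$.

\begin{lem}\label{lem:chain}
Let $g:(0,1)^2\to[-1/2,1/2]$ be continuous and vanish outside $E_1\times E_2$, where $E_1$ and $E_2$ are disjoint compact subsets of $(0,1)$. Suppose that the signed measure $G(du,dv)=g(u,v)\nu(du)\nu(dv)$ satisfies $\sigma_*G=-G$, and that its $v$-marginal is zero. Put $h(u)=1+\int g(u,v)\nu(dv)$. Then
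\[
\psi(u,dv)=\{1+g(u,v)\}\frac{h(v)}{h(u)}\,\nu(dv)
\]
is a Markov kernel with invariant law $h(u)\nu(du)$, and the ranked weights of the stationary chain have law $\mathsf{P}_\nu$.
\end{lem}

\begin{proof}
We have $1/2\leq h\leq3/2$, $\int h\,d\nu=1$, and $h=1$ on $E_2$. Thus $\int\{1+g(u,v)\}h(v)\nu(dv)=h(u)$, so $\psi$ is a Markov kernel. Invariance follows from $\int g(u,v)\nu(du)=0$. The transition density is at least $1/6$, so $\Esp[1-\bv_{j+1}\mid\bv_1,\ldots,\bv_j]\leq1-\frac16\int v\,\nu(dv)$. Hence $R_n=\prod_{i\leq n}(1-\bv_i)$ tends to zero in probability, as it also does in the i.i.d.\ case.

Under the stationary chain, $(\bv_1,\ldots,\bv_n)$ has density $h(v_n)\prod_{j<n}\{1+g(v_j,v_{j+1})\}$ with respect to $\nu^{\otimes n}$. This is the marginal law of the first $n$ coordinates under the probability measure
\[
Q_n=\prod_{j=1}^n\{1+g(v_j,v_{j+1})\}\;\nu^{\otimes(n+1)}=\sum_{\mathcal{J}\subseteq\{1,\ldots,n\}}\ \prod_{j\in\mathcal{J}}g(v_j,v_{j+1})\;\nu^{\otimes(n+1)}.
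\]
If $\mathcal{J}$ contains two consecutive integers, its term vanishes, because $E_1\cap E_2=\emptyset$. Every other term with $\mathcal{J}\neq\emptyset$ is a product of copies of $G$ and $\nu$. For $j\in\mathcal{J}$, applying $\sigma$ to coordinates $j$ and $j+1$ changes the sign of this term, but does not change the ranking of $(w_1,\ldots,w_{n+1})$. So the image of the term under ranking is zero. Therefore the ranking of the first $n+1$ weights has the same law under $Q_n$ as under $\nu^{\otimes(n+1)}$.

Pad finite sequences with zeros. In supremum norm, the ranking of the first $n$ weights is within $R_n$ of the ranking of the first $n+1$ weights, and also within $R_n$ of the ranking of all the weights. Its law, and that of $R_n$, are the same under $Q_n$ as under the chain. Letting $n\to\infty$, the chain and the i.i.d.\ sequence give the same law to $\W^\dn$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:markov}]
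We construct $G$ in the coordinates $(x,y)$, with a continuous and compactly supported Lebesgue density. By the assumption on $\nu$, the corresponding $g$ is continuous and compactly supported. After multiplying $G$ by a small constant, $|g|\leq1/2$.

(i) Consider the involution $\tau(x,y)=((1+y)/x,\,y)$. The composition $\sigma\tau(x,y)=(y,(1+y)/x)$ is the Lyness map. It has order five, since it generates the periodic sequence
\[
x,\quad y,\quad\frac{1+y}x,\quad\frac{1+x+y}{xy},\quad\frac{1+x}y,\quad x,\quad y,\ \ldots
\]
Hence $\sigma$ and $\tau$ generate a dihedral group $\mathcal{D}$ of order ten. Let $\mathrm{sgn}$ be its character with $\mathrm{sgn}(\sigma)=\mathrm{sgn}(\tau)=-1$. Take a probability measure $\lambda$ with a smooth density supported in a small neighbourhood of $(3,5)$, and put
\[
G=\sum_{\gamma\in\mathcal{D}}\mathrm{sgn}(\gamma)\,\gamma_*\lambda.
\]
Then $\sigma_*G=\tau_*G=-G$. As $\tau$ fixes $y$, the image of $G$ under $y$ equals its own negative, so it is zero. As $(\sigma\tau)_*G=G$, the image of $G$ under $(1+y)/x$ is zero too. By \eqref{eq:odds}, both the $u$-marginal and the $v$-marginal of $G$ vanish.

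The orbit of $(3,5)$ consists of the ten ordered pairs of neighbours in the cycle $(3,\,5,\,2,\,3/5,\,4/5)$. These pairs are distinct, so $G\neq0$ if the neighbourhood is small. At each of them, $y$ belongs to the cycle, while $x/(1+y)$ belongs to the set of reciprocals, $\{1/3,\,1/5,\,1/2,\,5/3,\,5/4\}$. These two sets are disjoint, so by \eqref{eq:odds} the support condition of Lemma \ref{lem:chain} holds if the neighbourhood is small. The lemma applies with $h\equiv1$. The chain has marginal law $\nu$, and $(\bv_1,\bv_2)$ has law $\nu\otimes\nu+G\neq\nu\otimes\nu$.

(ii) For $a\in\{2,3,4\}$, let $\lambda_a$ be a probability measure with a smooth density supported close to $a$. Put
\[
G=\sum_{(a,b)\in\{(2,3),(3,4),(4,2)\}}(\lambda_a\otimes\lambda_b-\lambda_b\otimes\lambda_a).
\]
Then $\sigma_*G=-G$, and the $y$-marginal of $G$ is $\sum(\lambda_b-\lambda_a)=0$. On the support of the positive terms, $x/(1+y)$ is close to $1/2$, $3/5$ or $4/3$. On that of the negative terms, it is close to $1$ or $2/5$. All these values differ from $2$, $3$ and $4$, so Lemma \ref{lem:chain} applies. The positive and negative terms have disjoint $u$-supports, so the $u$-marginal of $G$ is not zero. Hence the marginal law of the chain, $h(u)\nu(du)$, is different from $\nu$.

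In both cases the transition density is continuous and lies between $1/6$ and $9/2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Alsmeyer et~al.(2015)]{AIM15} Alsmeyer, G., Iksanov, A. and Meiners, M. (2015). Power and exponential moments of the number of visits and related quantities for perturbed random walks. \emph{J. Theoret. Probab.} 28, 1--40.

\bibitem[B\'artfai(1966)]{B66} B\'artfai, P. (1966). Die Bestimmung der zu einem wiederkehrenden Prozess geh\"orenden Verteilungsfunktion aus den mit Fehlern behafteten Daten einer einzigen Realisation. \emph{Studia Sci. Math. Hungar.} 1, 161--168.

\bibitem[Duffield et~al.(1995)]{D95} Duffield, N.~G., Lewis, J.~T., O'Connell, N., Russell, R. and Toomey, F. (1995). Entropy of ATM traffic streams: a tool for estimating QoS parameters. \emph{IEEE J. Sel. Areas Commun.} 13, 981--990.

\bibitem[Erd\H{o}s and R\'enyi(1970)]{ER70} Erd\H{o}s, P. and R\'enyi, A. (1970). On a new law of large numbers. \emph{J. Analyse Math.} 23, 103--111.

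\bibitem[Ferguson(1973)]{F73} Ferguson, T.~S. (1973). A Bayesian analysis of some nonparametric problems. \emph{Ann. Statist.} 1, 209--230.

\bibitem[Fuentes-Garc\'ia et~al.(2010)]{FMW10} Fuentes-Garc\'ia, R., Mena, R.~H. and Walker, S.~G. (2010). A new Bayesian nonparametric mixture model. \emph{Comm. Statist. Simulation Comput.} 39, 669--682.

\bibitem[Gil-Leyva et~al.(2026)]{GLMP26} Gil-Leyva, M.~F., Lijoi, A., Mena, R.~H. and Pr\"unster, I. (2026). Markov stick-breaking processes. arXiv:2601.16561.

\bibitem[Gil-Leyva and Mena(2023)]{GM23} Gil-Leyva, M.~F. and Mena, R.~H. (2023). Stick-breaking processes with exchangeable length variables. \emph{J. Amer. Statist. Assoc.} 118, 537--550. Numbering follows arXiv:2008.04475.

\bibitem[Gnedin et~al.(2010)]{GIM10} Gnedin, A., Iksanov, A. and Marynych, A. (2010). Limit theorems for the number of occupied boxes in the Bernoulli sieve. arXiv:1001.4920.

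\bibitem[Gnedin and Pitman(2004)]{GP04} Gnedin, A. and Pitman, J. (2004). Regenerative partition structures. arXiv:math/0408071.

\bibitem[Gnedin and Pitman(2005)]{GP05} Gnedin, A. and Pitman, J. (2005). Regenerative composition structures. \emph{Ann. Probab.} 33, 445--479.

\bibitem[Koml\'os et~al.(1976)]{KMT76} Koml\'os, J., Major, P. and Tusn\'ady, G. (1976). An approximation of partial sums of independent RV's, and the sample DF. II. \emph{Z. Wahrsch. Verw. Gebiete} 34, 33--58.

\bibitem[Korwar and Hollander(1973)]{KH73} Korwar, R.~M. and Hollander, M. (1973). Contributions to the theory of Dirichlet processes. \emph{Ann. Probab.} 1, 705--711.

\bibitem[Lyness(1942)]{L42} Lyness, R.~C. (1942). Note 1581: Cycles. \emph{Math. Gaz.} 26, 62.

\bibitem[Massart(1990)]{Ma90} Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.} 18, 1269--1283.

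\bibitem[McCloskey(1965)]{M65} McCloskey, J.~W. (1965). \emph{A model for the distribution of individuals by species in an environment}. Ph.D. thesis, Michigan State University.

\bibitem[Pitman(1996)]{P96} Pitman, J. (1996). Random discrete distributions invariant under size-biased permutation. \emph{Adv. Appl. Probab.} 28, 525--539.

\bibitem[Pitman and Yor(1997)]{PY97} Pitman, J. and Yor, M. (1997). The two-parameter Poisson--Dirichlet distribution derived from a stable subordinator. \emph{Ann. Probab.} 25, 855--900.

\bibitem[Regazzini et~al.(2003)]{RLP03} Regazzini, E., Lijoi, A. and Pr\"unster, I. (2003). Distributional results for means of normalized random measures with independent increments. \emph{Ann. Statist.} 31, 560--585.

\bibitem[Sethuraman(1994)]{S94} Sethuraman, J. (1994). A constructive definition of Dirichlet priors. \emph{Statist. Sinica} 4, 639--650.

\end{thebibliography}

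\end{document}
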